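# A SHORT PROOF OF THE ASYMPTOTIC EFFICIENCY OF NONPARAMETRIC QUASI-LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

Chiou and Müller showed that a quasi-likelihood estimator keeps its limiting distribution when the variance function is replaced by a local linear smooth of squared residuals. We give a short, self-contained proof. The setting is theirs: independent errors, a bounded fixed design with regularly spaced means, smooth link and variance functions, a Lipschitz kernel and a $\sqrt n$-consistent solution of the estimating equation, whose existence we also prove. Fourth moments suffice, and the bandwidth $b\to0$ and truncation level $\zeta_n\to0$ need only satisfy $nb^2\zeta_n^2\to\infty$. The error in the quasi-score is written as a forward martingale, a backward martingale and a remainder that is bounded term by term. One second-moment inequality, taken in a Sobolev norm, makes the bounds uniform in the parameters. No uniform convergence rate for the variance function estimate or its derivative is needed.

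*AMS subject classifications.* 62G07, 62G20, 62J12.

*Key words and phrases.* Variance function, local linear smoothing, efficiency, estimating equation, martingale, Sobolev inequality.

**1. Introduction.** The quasi-likelihood method of Wedderburn (1974) fits a regression model from a link function and a variance function alone. Its limit theory is due to McCullagh (1983). Chiou and Müller (1999), referred to below as CM, estimate the variance function by smoothing squared residuals against fitted means. Their main result, Theorem 4.2, says that the resulting nonparametric quasi-likelihood estimator (NQLE) is efficient, in the sense that its limiting distribution is the one attained with a known variance function.

For linear models, results of this type go back to Carroll (1982), Müller and Stadtmüller (1987) and Robinson (1987). General treatments of estimated nuisance functions rest on stochastic equicontinuity and entropy conditions [Andrews (1994), Portier (2015)] or on leave-one-out stability [Chen, Syrgkanis and Austern (2022)], which must then be verified for the smoother at hand. In the present problem the smoother depends on estimated parameters through its responses, its design points and its evaluation points. Moreover, $nb^2$ may diverge arbitrarily slowly, where $b$ is the bandwidth, so the derivative of the estimate need not be consistent.

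The proof in CM goes through nine lemmas and a uniform convergence rate for the variance function estimate, drawing on lemmas of Müller and Stadtmüller (1987) and Müller and Zhao (1995). It then extends the rate to the derivative in order to compare observed information matrices, and compares scores by leave-one-out and leave-two-out moment calculations. Finally it appeals to McCullagh (1983) and Fahrmeir (1990).

We work directly with the score, under assumptions implied by those of CM. Their Lipschitz condition on the kernel is read, as in their proofs, on the whole line. The noise in the $i$th estimated variance is split into the contributions of observations $j<i$, $j>i$ and $j=i$. After multiplication by the $i$th error, the first two parts give martingale differences, in opposite directions, and the third is small. For fixed parameter values the theorem then reduces to adding variances. Second moments of martingale differences can also be added, up to a constant, in a Sobolev norm that dominates the supremum over the parameters. The same calculation therefore covers estimated parameters.

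Two short lemmas suffice, and means near the boundary need no separate treatment. The results used without proof are Sobolev's inequality, Lyapunov's central limit theorem and Brouwer's fixed point theorem. We neither use nor reprove the uniform rate in Theorem 4.1 of CM.

The individual devices are known. CM also linearize the reciprocal variance and isolate the term $j=i$. Martingale representations of quadratic forms are classical [see Hall (1984)], as are uniform expansions over $n^{-1/2}$-neighborhoods [see Carroll and Ruppert (1982)]. Lemma 6.1 is the martingale form of Nemirovski's inequality [Pinelis (1994), Dümbgen, van de Geer, Veraar and Wellner (2010)]. Sobolev's inequality is a familiar way to bound parametric random fields [see Yoshida (2011)], and the use of Brouwer's theorem follows Aitchison and Silvey (1958). Our contribution is to combine them so that the analysis of the variance function estimate can be bypassed.

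Sections 2 and 3 describe the model and the estimator. The theorem is stated in Section 4, and its consequences for iterative fitting in Section 5. Section 6 contains the proofs.

**2. The quasi-likelihood model.** Let $x_1,\dots,x_n\in\mathbb R^p$ be nonrandom predictors, which may depend on $n$, and let $g$ be a known link function. For $\theta\in\mathbb R^p$ put

$$\mu_i(\theta)=g(x_i^T\theta),\qquad d_i(\theta)=g'(x_i^T\theta)x_i .$$

At the true parameter $\beta$ we write $\mu_i$ and $d_i$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the indices of the observations, and $|\cdot|$ is the Euclidean norm. We assume the following.

(M1) $Y_i=\mu_i+\varepsilon_i$, with independent errors of mean zero.

(M2) $E\varepsilon_i^2=v_i=\sigma^2(\mu_i)$ for an unknown function $\sigma^2(\cdot)\ge\gamma>0$.

(M3) The functions $g'$ and $\sigma^2$ are Lipschitz on bounded sets.

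(M4) $E\varepsilon_i^4\le C$.

(M5) $|x_i|\le C$.

(M6) $c/n\le\mu_{i+1}-\mu_i\le C/n$ for $1\le i<n$.

(M7) $\Sigma_n=n^{-1}\sum_i d_id_i^T/v_i$ converges to a positive definite matrix $\Sigma$.

Each condition follows from the one with the same label in CM. In particular, their means are the $(i-1)/(n-1)$ quantiles of a density bounded away from zero and infinity on a compact interval, which gives (M6).

**3. Variance function estimation and the quasi-score.** The kernel $K$ and bandwidth $b=b(n)>0$ satisfy:

(K1) $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and is Lipschitz on $\mathbb R$.

(K2) $b\to0$ and $nb^2\to\infty$.

CM write the Lipschitz condition on $[-1,1]$ but apply it across the endpoints, in the proofs of their Lemmas 8.1, 8.4 and 8.7. Condition (K1) makes this explicit. A kernel with jumps at $\pm1$ makes the estimating equations below discontinuous, and we claim nothing about their exact solutions in that case. Corollary 5.1(c) provides an efficient estimator for such kernels.

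For a parameter value $\tau$ and a point $u$, put $z_j=(\mu_j(\tau)-u)/b$. The local linear weights are

$$W_j(u;\tau)=\frac{K(z_j)}{nb}\,(1,0)\,A^{-1}\binom{1}{z_j},\qquad A=\frac1{nb}\sum_{j=1}^nK(z_j)\begin{pmatrix}1&z_j\\ z_j&z_j^2\end{pmatrix}.\tag{3.1}$$

They sum to one whenever $A$ is invertible. The variance function estimate, (3.9) in CM, is

$$\hat\sigma_n^2(u;\tau)=\sum_{j=1}^nW_j(u;\tau)\{Y_j-\mu_j(\tau)\}^2 .\tag{3.2}$$

It is truncated from below at a level $\zeta_n>0$ satisfying:

(T) $\zeta_n\to0$ and $nb^2\zeta_n^2\to\infty$.

This retains one of the three requirements in condition (K4) of CM. The other two, and their condition (K3), are not needed.

With $\hat v_i=\max\{\hat\sigma_n^2(\mu_i(\theta);\tau),\zeta_n\}$, define the quasi-score and the estimated information by

$$U(\theta,\tau)=\sum_{i=1}^n\{Y_i-\mu_i(\theta)\}\frac{d_i(\theta)}{\hat v_i},\qquad \hat\Sigma(\theta,\tau)=\frac1n\sum_{i=1}^n\frac{d_i(\theta)d_i(\theta)^T}{\hat v_i}.\tag{3.3}$$

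The residuals may come from an initial estimator $\tilde\beta$ or from the fit being computed. Accordingly, an NQLE $\hat\beta^*$ is a solution $\theta$ of

$$U(\theta,\tilde\beta)=0\qquad\text{or}\qquad U(\theta,\theta)=0.\tag{3.4}$$

We treat both equations.

**4. Asymptotic properties.** Let

$$Z_n=\frac1{\sqrt n}\sum_{i=1}^n\frac{\varepsilon_id_i}{v_i},\qquad \delta_n=b+\frac1{\sqrt n\,b\,\zeta_n}.$$

Thus $Z_n$ is the normalized quasi-score at $\beta$ for known variances, and $\delta_n\to0$. All our results follow from one expansion.

THEOREM 4.1. *Assume* (M1)–(M7), (K1), (K2) *and* (T), *and fix $\rho>0$. For all large $n$, the function $U$ is defined and continuous on the set where $|\theta-\beta|\le\rho/\sqrt n$ and $|\tau-\beta|\le\rho/\sqrt n$. With suprema over this set and $C$ depending on $\rho$,*

$$E\sup\big|n^{-1/2}U(\theta,\tau)-Z_n+\Sigma_n\sqrt n(\theta-\beta)\big|\le C\delta_n,\tag{4.1}$$

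$$E\sup\big|\hat\Sigma(\theta,\tau)-\Sigma_n\big|\le C\delta_n.\tag{4.2}$$

Part (b) of the next result is the efficiency theorem of CM.

THEOREM 4.2. *Assume* (M1)–(M7), (K1), (K2) *and* (T), *and let $\tilde\beta$ be $\sqrt n$-consistent. The following hold for either equation in* (3.4).

(a) *With probability tending to one there is a solution nearest to $\tilde\beta$, and this solution is $\sqrt n$-consistent.*

(b) *Every $\sqrt n$-consistent sequence of solutions $\hat\beta^*$ satisfies*

$$\sqrt n(\hat\beta^*-\beta)=\Sigma^{-1}Z_n+o_p(1)\to_D N_p(0,\Sigma^{-1}),\tag{4.3}$$

*and $\hat\Sigma(\hat\beta^*,\hat\beta^*)\to_p\Sigma$.*

The proof in CM likewise concerns $\sqrt n$-consistent solutions. Some choice among solutions is unavoidable, since the assumptions allow a periodic link. The existence of an initial $\sqrt n$-consistent fit is part of the next result.

**5. Iterative estimation.** The algorithm of CM starts from constant variances and alternates between smoothing and fitting. Its starting value and its scoring steps are covered by the same argument.

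COROLLARY 5.1. *Assume* (M1)–(M7), (K1), (K2) *and* (T).

(a) *The unweighted equation $\sum_i\{Y_i-\mu_i(\theta)\}d_i(\theta)=0$ has, with probability tending to one, a solution that is $\sqrt n$-consistent.*

(b) *If $\tilde\beta$ is $\sqrt n$-consistent, then* (4.3) *holds for the scoring update*

$$\tilde\beta+\{n\hat\Sigma(\tilde\beta,\tilde\beta)\}^{-1}U(\tilde\beta,\tilde\beta).\tag{5.1}$$

(c) *If $\tilde\beta$ is first rounded to the grid $n^{-1/2}\mathbb Z^p$, then* (b) *remains true with the Lipschitz condition in* (K1) *replaced by continuity of the restriction of $K$ to $[-1,1]$.*

By induction, under (K1) any fixed positive number of scoring updates, or of refits as in Theorem 4.2(a), yields (4.3). The rounding in (c) is Le Cam's device [see van der Vaart (1998), Section 5.7].

**6. Proofs and auxiliary results.** Fix $\rho>0$ and take $n$ large. Constants may depend on $\rho$. Write

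$$\theta=\beta+h_1/\sqrt n,\qquad\tau=\beta+h_2/\sqrt n,$$

and regard all quantities as functions of $h=(h_1,h_2)$ on the fixed convex set $B=\{|h_1|\le\rho,\ |h_2|\le\rho\}\subset\mathbb R^{2p}$.

Let $q=2p+1$. For a Lipschitz function $f$ on $B$, put

$$\|f\|_L=\|f\|_\infty+\operatorname{Lip}(f),\qquad \|f\|=\bigg(\int_B\Big\{|f|^q+\sum_{k=1}^{2p}|\partial_kf|^q\Big\}\,dh\bigg)^{1/q}.$$

Vector-valued functions are treated coordinatewise. The norm $\|\cdot\|_L$ is submultiplicative, and $\|1/f\|_L\le C$ if $f\ge c$ and $\|f\|_L\le C$. Furthermore,

$$\|f\|_\infty\le C\|f\|,\qquad \|f\|\le C\|f\|_L,\qquad\|af\|\le C\|a\|_L\|f\|.\tag{6.1}$$

The first bound is Sobolev's inequality, which holds on a bounded convex domain when $q$ exceeds the dimension [Adams and Fournier (2003), Theorem 4.12]. The other two follow from the definition and the product rule.

LEMMA 6.1. *Let $X_1,\dots,X_n$ be square integrable martingale differences with values in a finite-dimensional space of Lipschitz functions on $B$. Then*

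$$E\Big\|\sum_{i}X_i\Big\|^2\le(q-1)\sum_iE\|X_i\|^2 .$$

PROOF. We recall the argument from Dümbgen, van de Geer, Veraar and Wellner (2010). Identify $f$ with $(f,\partial_1f,\dots,\partial_{2p}f)$, so that $\|\cdot\|$ is an $L^q$ norm. Put $u=f+tk$ and $\psi(t)=\|u\|^2$. If $u\ne0$ for every $t$, differentiation and Hölder's inequality give

$$\psi''(t)=2(q-1)\frac{\int|u|^{q-2}k^2}{\|u\|^{q-2}}-2(q-2)\frac{(\int|u|^{q-2}uk)^2}{\|u\|^{2q-2}}\le2(q-1)\|k\|^2 .$$

Otherwise $\psi(t)=(t-t_0)^2\|k\|^2$ for some $t_0$, and the same bound holds. Hence

$$\|f+k\|^2\le\|f\|^2+\ell_f(k)+(q-1)\|k\|^2,$$

where $\ell_f(k)=\psi'(0)$ is linear in $k$ and $|\ell_f(k)|\le2\|f\|\|k\|$. For $f=\sum_{j<i}X_j$ and $k=X_i$, the linear term has mean zero. Take expectations and sum over $i$. □

The second lemma is deterministic. Let $w_{ij}=W_j(\mu_i(\theta);\tau)$ and $N_i=\{j:|\mu_j-\mu_i|\le2b\}$. By (M6), $N_i$ has at most $Cnb$ elements.

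LEMMA 6.2. *Under* (M3), (M5), (M6), (K1) *and* (K2), *for large $n$ all $w_{ij}$ are defined on $B$. They vanish for $j\notin N_i$, and $\|w_{ij}\|_L\le C/(nb)$.*

PROOF. Fix $i$ and take $u=\mu_i(\theta)$ in (3.1). Then $z_j(0)=(\mu_j-\mu_i)/b$ and

$$\|z_j-z_j(0)\|_L\le C/(\sqrt n\,b)\to0 .\tag{6.2}$$

So $K(z_j)=0$ on $B$ for $j\notin N_i$. The functions $z^lK(z)$, $l=0,1,2$, are bounded and Lipschitz on $\mathbb R$. Therefore $\|z_j^lK(z_j)\|_L\le C$, and the entries of $A$ obey the same bound. By Cramer's rule it remains to bound from below

$$\det A=\frac1{(nb)^2}\sum_{j<k}K(z_j)K(z_k)(z_j-z_k)^2 .$$

Choose two disjoint closed intervals of positive length in $(0,1)$ on which $K\ge c$. The points $z_j(0)$ include $0$, have gaps at most $C/(nb)$ and span a length of at least $c/b$. They thus extend beyond $1$ or beyond $-1$, and by symmetry we may assume the former. The middle third of each interval then contains at least $cnb$ of them. By (6.2), these $z_j$ stay in their interval throughout $B$. Hence $\det A\ge c$. □

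PROOF OF THEOREM 4.1. Lemma 6.2 shows that $U$ is defined and continuous. For the bounds, we decompose in turn the estimated variances, their reciprocals and the score.

*The variances.* Put $\Delta_j=\mu_j(\tau)-\mu_j$, so that $\|\Delta_j\|_L\le C/\sqrt n$. Then

$$\{Y_j-\mu_j(\tau)\}^2=v_j+\Delta_j^2+\xi_j,\qquad\xi_j=\varepsilon_j^2-v_j-2\varepsilon_j\Delta_j .$$

The random functions $\xi_j$ are independent and centered, with $\|\xi_j\|\le C(1+\varepsilon_j^2)$. Thus

$$\hat\sigma_n^2(\mu_i(\theta);\tau)=m_i+T_i^-+T_i^++w_{ii}\xi_i,$$

where

$$m_i=\sum_jw_{ij}(v_j+\Delta_j^2),\qquad T_i^-=\sum_{j<i}w_{ij}\xi_j,\qquad T_i^+=\sum_{j>i}w_{ij}\xi_j .$$

The function $m_i$ is nonrandom. Since the weights sum to one, $m_i-v_i=\sum_jw_{ij}(v_j-v_i+\Delta_j^2)$, and $|v_j-v_i|\le Cb$ for $j\in N_i$. Lemmas 6.1 and 6.2, with (6.1) and (M4), now give

$$\|m_i-v_i\|_L\le Cb,\qquad E\|T_i^\pm\|^2\le C/(nb).\tag{6.3}$$

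In particular, $m_i\ge\gamma/2$ and $\|1/m_i\|_L\le C$.

*The reciprocals.* For $m\ge\gamma/2$, $0<\zeta\le\gamma/4$ and all real $x,y$,

$$\bigg|\frac1{\max(m+x+y,\zeta)}-\frac1m+\frac x{m^2}\bigg|\le\frac C\zeta\,(x^2+|y|),\tag{6.4}$$

with $C$ depending only on $\gamma$. Indeed, if $|x|,|y|\le\gamma/8$, then $m+x+y\ge\gamma/4$ and Taylor's formula applies. Otherwise $x^2+|y|\ge c$, while the left side is at most $C(1+x^2)/\zeta$.

Define $R_i$ by

$$\frac{d_i(\theta)}{\hat v_i}=\frac{d_i}{v_i}+G_i^-+G_i^++R_i,\tag{6.5}$$

where

$$G_i^-=\bigg\{\frac{d_i(\theta)}{m_i}-\frac{d_i}{v_i}\bigg\}-\frac{d_i(\theta)}{m_i^2}T_i^-,\qquad G_i^+=-\frac{d_i(\theta)}{m_i^2}T_i^+ .$$

We have $\|d_i(\theta)-d_i\|_L\le C/\sqrt n\le Cb$. So (6.1) and (6.3) imply

$$E\|G_i^\pm\|^2\le C\{b^2+1/(nb)\}\le C\delta_n^2 .\tag{6.6}$$

Taking $x=T_i^-+T_i^+$ and $y=w_{ii}\xi_i$ in (6.4), and using (6.1), we obtain

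$$\|R_i\|_\infty\le\frac C{\zeta_n}\bigg(\|T_i^-\|^2+\|T_i^+\|^2+\frac{1+\varepsilon_i^2}{nb}\bigg).$$

As $T_i^-$ and $T_i^+$ are independent of $\varepsilon_i$, it follows that

$$E\{(1+|\varepsilon_i|)\|R_i\|_\infty\}\le\frac C{nb\zeta_n}\le\frac{C\delta_n}{\sqrt n}.\tag{6.7}$$

*The score.* Put $e_i=\mu_i(\theta)-\mu_i$. By (M3) and (M5), uniformly on $B$,

$$|e_i|\le C/\sqrt n,\qquad|e_i-d_i^T(\theta-\beta)|\le C/n .\tag{6.8}$$

Multiply (6.5) by $Y_i-\mu_i(\theta)=\varepsilon_i-e_i$ and sum to get

$$\begin{aligned}
\frac{U(\theta,\tau)}{\sqrt n}-Z_n+\Sigma_nh_1={}&\frac1{\sqrt n}\sum_i\varepsilon_iG_i^-+\frac1{\sqrt n}\sum_i\varepsilon_iG_i^+\\
&-\frac1{\sqrt n}\sum_ie_i(G_i^-+G_i^+)+\frac1{\sqrt n}\sum_i(\varepsilon_i-e_i)R_i\\
&-\frac1{\sqrt n}\sum_i\{e_i-d_i^T(\theta-\beta)\}\frac{d_i}{v_i}.
\end{aligned}$$

The function $G_i^-$ depends only on the errors with index below $i$, and $G_i^+$ only on those with index above $i$. Hence the $\varepsilon_iG_i^-$ are martingale differences in the order $1,\dots,n$, and the $\varepsilon_iG_i^+$ in the order $n,\dots,1$. All are random linear combinations of finitely many nonrandom Lipschitz functions. By (6.1), Lemma 6.1 and (6.6),

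$$E\bigg\|\frac1{\sqrt n}\sum_i\varepsilon_iG_i^\pm\bigg\|_\infty^2\le\frac Cn\sum_iv_i\,E\|G_i^\pm\|^2\le C\delta_n^2 .$$

For the other three sums, use the triangle inequality and (6.6)–(6.8). Their expected suprema are at most $C\delta_n$, $C\delta_n$ and $C/\sqrt n\le C\delta_n$. This proves (4.1).

For (4.2), multiply (6.5) on the right by $d_i(\theta)^T=d_i^T+O(n^{-1/2})$, average over $i$, and use (6.6) and (6.7). □

PROOF OF THEOREM 4.2. The vector $Z_n$ has covariance matrix $\Sigma_n$, and the $d_i/v_i$ are bounded. By (M4), (M7) and Lyapunov's theorem, $Z_n\to_DN_p(0,\Sigma)$.

(a) Given $\eta>0$, choose $\rho$ so that, for large $n$, the inequalities $\sqrt n|\tilde\beta-\beta|\le\rho$ and $|\Sigma_n^{-1}Z_n|\le\rho/2$ both hold with probability at least $1-\eta$. On this event consider the continuous map

$$h_1\mapsto h_1+\Sigma_n^{-1}n^{-1/2}U(\theta,\tau),\qquad|h_1|\le\rho,$$

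with $\tau=\tilde\beta$ or $\tau=\theta$. By (4.1) it differs from $\Sigma_n^{-1}Z_n$ by $o_p(1)$, uniformly in $h_1$. With probability at least $1-\eta-o(1)$ it therefore maps the ball into itself. Brouwer's theorem gives a fixed point, which solves (3.4).

The solutions within $2\rho/\sqrt n$ of $\tilde\beta$ then form a nonempty set. This set is compact, by the continuity in Theorem 4.1 with radius $3\rho$. So a nearest solution exists (break ties lexicographically), and it lies within $3\rho/\sqrt n$ of $\beta$. Since $\eta$ is arbitrary, (a) follows.

(b) Because $\rho$ is arbitrary, any $\sqrt n$-consistent estimators may be substituted for $\theta$ and $\tau$ in the expansion (4.1), with error $o_p(1)$. Either equation in (3.4) thus gives

$$0=Z_n-\Sigma_n\sqrt n(\hat\beta^*-\beta)+o_p(1),$$

and (4.3) follows. The last assertion follows in the same way from (4.2). □

PROOF OF COROLLARY 5.1. (a) With unit weights, (6.5) is replaced by $d_i(\theta)=d_i+G_i^-$, where $G_i^-$ is nonrandom and $\|G_i^-\|\le C/\sqrt n$. The calculation for the score gives (4.1) with $n^{-1/2}\sum_i\varepsilon_id_i=O_p(1)$ in place of $Z_n$ and $n^{-1}\sum_id_id_i^T$ in place of $\Sigma_n$. This matrix dominates $\gamma\Sigma_n$, so its inverse is bounded and the fixed point argument applies.

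(b) By (4.1) and (4.2), the increment in (5.1), multiplied by $\sqrt n$, equals $\Sigma^{-1}Z_n-\sqrt n(\tilde\beta-\beta)+o_p(1)$.

(c) For such a kernel, the proof of Lemma 6.2 gives its conclusions with $\|\cdot\|_\infty$ in place of $\|\cdot\|_L$. Read the proof of (4.1) and (4.2) at a fixed $h$, with absolute values in place of norms and orthogonality of martingale differences in place of Lemma 6.1. This gives both bounds with the supremum outside the expectation. For each $\rho$, the number of grid points within $\rho/\sqrt n$ of $\beta$ is bounded in $n$. Summing the bounds over these points justifies the calculation in (b). □
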